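# THE DECISION CAPACITY OF A DEEP TRANSFORMER IS A PRODUCT OVER LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how often the output of a deep softmax transformer can change sign, with a margin, as its input moves along a line. Scores are bounded by $x$. Weights, activations and the inverse margin are bounded by $e^D$, with $D\gtrsim\log(2x)$. Width and context length are unrestricted. When one token moves, $\ell$ attention layers with $H$ heads have capacity $(\Theta(\sqrt{HxD}))^\ell$ throughout $D/x\le H\le xD$, with absolute constants. Each analytic feed-forward sublayer contributes a further factor $\Theta(xD)$. Thus, at every depth, neither width nor context compensates for losing a large constant factor in head count. When $D\gtrsim\ell\log(2xD)$, the same product gives the number of points on the line that can be labeled arbitrarily, and the minimax approximation rate for smooth functions. At fixed depth, stability under attention-weight gains replaces all weight bounds in attention-only models. When the whole context moves and $H,x\gtrsim D$, the law becomes $\Theta(1)^\ell(xD)^{\ell-1}\sqrt{HxD}$, so only the last layer feels the head count. The upper bounds rest on a Bernstein inequality for softmax that can be iterated through layers.

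## 1 INTRODUCTION

*Each attention layer multiplies decision capacity by the square root of the product of its head count, score range and precision.* We prove this for the complete output of a causal transformer as its last token moves. The upper bound allows residual connections, pre-normalization and feed-forward blocks of any width. Finite constructions match it within an absolute constant per layer.

Our starting point is the robust alternating capacity of Anonymous (2026). That paper studies the response of a single attention layer to a single source value. It finds capacity $\Theta(\sqrt{HxD})$ for $2\le H\le D$ and $D/H<x\le HD$, where $e^{-D}$ is the tolerance on head gains. Other head-count separations also concern one layer (Rajaraman et al., 2026; Yu et al., 2026). We ask whether such a limit survives in a deep network, where later layers can recombine arbitrarily many features of earlier ones.

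The obvious extensions fail. Multiplying Lipschitz constants gives $e^{O(\ell D)}$, which does not see the heads. Zero counts do not compose, because a later softmax mixes arbitrarily many different nonlinear scores. From the second layer on, clearing denominators no longer produces an exponential polynomial.

The answer is nevertheless a product. Put

$$\Psi(H)=\min\bigl\{xD,\ \max\{D,\sqrt{HxD}\}\bigr\},\qquad \Psi(\infty)=xD,\tag{1}$$

and treat a feed-forward sublayer as having $H=\infty$. For sublayers with $H_kx\ge D$ and one moving token, the capacity is

$$\Theta(1)^\ell\,\prod_{k=1}^{\ell}\Psi(H_k).$$

Doubling the heads is therefore worth as much to an attention layer as doubling its score range or its precision. The benefit ends at $H=xD$.

For the upper bound, we cover the path by complex disks on which all scores remain of order $x$. Each sublayer replaces one disk by $O(\Psi)$ smaller ones. For the lower bound, a head attending to a product distribution evaluates many sigmoids at once. These sigmoids multiply the available frequency by $\Omega(\Psi)$.

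## 2 Transformers along a Path and Their Capacity

Fix $x\ge1$ and $D=\log(1/\delta)\ge4$. The letters $c,C,C_0$ denote positive absolute constants, with $C_0$ sufficiently large.

The input embeddings $y_i^0(z)$ are affine in $z\in[-1,1]$. Only the last $m$ tokens, called *moving*, may depend on $z$. The case $m=1$ is a decoding step against an arbitrary fixed prefix.

An architecture is a list $\mathbf H=(H_1,\dots,H_\ell)$. Each sublayer has its own parameters and first forms

$$\hat y_i=y_i/\nu_i,\qquad \nu_i^2=1+\|\Gamma y_i\|^2 .$$

Up to linear maps this includes RMS and layer normalization, and $\Gamma=0$ turns normalization off. If $H_k<\infty$, sublayer $k$ is attention:

$$s_{hij}=\hat y_i^\top A_{hij}\hat y_j,\qquad \pi_{hij}=\frac{e^{s_{hij}+\beta_{hij}}}{\sum_{j'\le i}e^{s_{hij'}+\beta_{hij'}}},\qquad y_i\leftarrow y_i+\sum_{h=1}^{H_k}\sum_{j\le i}\pi_{hij}V_h\hat y_j .$$

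Dependence on $i,j$ permits rotary and relative encodings. The biases are arbitrary, and $\beta_{hij}=-\infty$ is a mask. If $H_k=\infty$, sublayer $k$ is a feed-forward block of arbitrary finite width:

$$s_{hi}=a_h^\top\hat y_i,\qquad y_i\leftarrow y_i+\sum_h\varphi_h(s_{hi}+\beta_h)\,p_h(\hat y_i)\,q_h(\hat y_i)\,v_h .$$

Here $p_h,q_h$ are affine, with coefficient vectors of norm at most one. Each real gate $\varphi_h$ extends holomorphically to $|\operatorname{Im}s|<1$ with modulus at most two. The logistic function $\sigma$ and the Gaussian distribution function qualify, so sigmoid, SiLU, GELU and their gated variants are covered. The output $f(z)$ is an affine function of the last token's final state.

A model is *admissible* if the following hold along the path.

- **(S)** Every unmasked score of a moving token satisfies $|s|\le x$.
- **(R)** All states, all $A_{hij},a_h,\Gamma$, and the readout coefficients have Euclidean or operator norm at most $1/\delta$. In each sublayer, $\sum_h\|V_h\|$ or $\sum_h\|v_h\|$ is at most $1/\delta$.
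- **(N)** Each $\nu_i$ varies by at most a factor of two.

Any other fixed factor in (N) changes only the constants.

**Definition 1** (Capacity). *Points $z_0<\dots<z_K$ are alternating witnesses if $|f(z_i)|\ge\delta$ and consecutive signs differ. The capacity $\mathcal C_m(\mathbf H)$ is the supremum of $K$ over admissible models of all finite widths and context lengths. Put $\mathcal C_\infty=\sup_m\mathcal C_m$.*

Some precision constraint is necessary. The functions $e^{\lambda z}$, $0\le\lambda\le1$, span a dense subspace of $C[-1,1]$. One head with unbounded values therefore has infinite capacity.

## 3 A Product Law at Every Depth

Write $\Pi=\prod_{k=1}^\ell\Psi(H_k)$.

**Theorem 2** (Product law). *For every architecture and every $1\le m\le\infty$,*

$$\mathcal C_m(\mathbf H)\le C^\ell\,\Psi(H_\ell)\prod_{k<\ell}\Psi(mH_k).\tag{2}$$

*If $D\ge C_0\log(2x)$ and $H_kx\ge D$ for all $k$, then*

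$$c^\ell\,\Pi\le\mathcal C_1(\mathbf H)\le C^\ell\,\Pi.\tag{3}$$

No relation between depth and precision is assumed. For example, $n$ standard blocks with $D/x\le H\le xD$ have capacity $\bigl(\Theta(H^{1/2}(xD)^{3/2})\bigr)^n$.

**A Bernstein inequality that composes.** Suppose the scores of a layer are holomorphic and of order $x$ on a disk of constant radius. The sum $\Phi$ of its log-normalizers then has total curvature $O(Hx)$ on the real diameter. This is the information budget of Anonymous (2026), with an additional term from the curvature of the scores.

We use this budget pointwise. At each real $t$, a parabola of opening $\Lambda(t)$ touches $\Phi$ from above, and the Hardy–Littlewood inequality gives $\int\sqrt\Lambda=O(\sqrt{Hx})$. Clear the denominators and divide by the exponential of this parabola. The next scores then have size $e^{O(D)}$ on a disk of radius $\sqrt{D/\Lambda}$, but size only $x$ on its real diameter. The two-constants theorem restores size $O(x)$ at radius $1/\sqrt{\Lambda D}$.

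This is the starting hypothesis again, on smaller disks. Their number is of order $\int\sqrt{\Lambda D}=O(\sqrt{HxD})$. Appendix A gives the proof.

**One head holds many sigmoids.** Index tokens by sign vectors $\varsigma$ and give them scores $\sum_n\varsigma_na_n$. The attention weights form a product distribution with means $\tanh a_n$. A layer can thus evaluate about $Hx/b$ sigmoids of slope $b\le x$. With coefficients of size $e^{O(D)}$, about $bD$ such sigmoids produce frequency $\Omega(bD)$. Balancing $bD=Hx/b$ gives $\sqrt{HxD}$. Appendix B supplies the construction.

**Corollary 3** (Head and depth hierarchies). *Let $\mathbf H$ satisfy the hypotheses of (3), and take $m=1$. Some admissible model of this architecture classifies a finite subset of $[-1,1]$ with the following property. Every admissible model of depth at most $\ell$ and product $\Pi'$ reproduces, with margin $\delta$, at most a fraction $\frac12+C^\ell\Pi'/\Pi$ of the labels.*

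*Proof.* Take $K+1$ alternating witnesses with $K\ge c^\ell\Pi$. Those the second model reproduces form at most $K'+1$ runs of equal label, where $K'\le C^\ell\Pi'$. An error lies between any two consecutive members of a run. Hence at most $(K+K'+2)/2$ labels are reproduced. □

For $n$ standard blocks and $D/x\le H'\le H\le xD$, the advantage of $H'$ heads over guessing is at most $(CH'/H)^{n/2}$. The competing model may choose its own width, prefix and affine embedding.

## 4 Capacity Is the Effective Degree

A large alternation count could reflect a single oscillatory function. At logarithmic precision, all lower frequencies are available as well.

**Theorem 4** (Bandwidth). *Suppose $H_kx\ge D$ for all $k$ and $D\ge C_0\ell\log(2xD)$. There are an integer $L\ge c^\ell\Pi$ and a network with $m=1$ such that, for every real trigonometric polynomial $g$ of degree at most $L$ with $\sup_{\mathbb R}|g|\le1$, some readout gives an admissible model with*

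$$\sup_{[-1,1]}|f-g|\le\delta^{1/2000}.$$

*This bound and (S) persist when every attention weight of the moving token is multiplied by its own gain in $[1-\delta,1+\delta]$.*

**Corollary 5** (Shattering and approximation). *Under these hypotheses, the largest subset of $[-1,1]$ on which admissible models with $m=1$ realize every labeling has size $\Theta(1)^\ell\Pi$, for any margin in $[\delta,1/2]$. If also $D\ge C_\alpha\ell\log(2xD)$, then for Hölder smoothness $\alpha>0$,*

$$c_\alpha(C^\ell\Pi)^{-\alpha}\le\sup_{\|g\|_{C^\alpha[-1,1]}\le1}\ \inf_f\|f-g\|_\infty\le C_\alpha(c^\ell\Pi)^{-\alpha}.$$

*Proof.* Jackson's theorem approximates a $2\pi$-periodic function by a degree-$L$ trigonometric polynomial within $C_\alpha\|g\|_{C^\alpha}L^{-\alpha}$. For a Lipschitz function it gives error $C\operatorname{Lip}(g)/L$ without increasing the supremum norm (DeVore & Lorentz, 1993, Ch. 7).

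Periodic extension and Theorem 4 give the upper error bound. Applying them to piecewise linear interpolants shatters $cL$ equally spaced points. Conversely, a shattered set admits the alternating labeling, so (2) bounds its size.

Finally, take $g=c_\alpha\omega^{-\alpha}\cos\omega z$ with $\omega=\pi(\mathcal C_1+1)$. Its amplitude exceeds $2\delta$. An approximation within half that amplitude would have more than $\mathcal C_1$ transitions. □

For attention-only models of fixed depth with $D/x\le H\le xD$, the rate is $\Theta((HxD)^{-\alpha\ell/2})$, with no logarithmic gap.

## 5 Gain Stability Replaces the Weight Bound

The bounds of Anonymous (2026) allow coefficients of any magnitude. This feature also extends to depth. By the density observation in Section 2, one gain per head cannot control the complete output. We use one gain per attention weight, as in relative rounding error.

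Consider attention-only models with $\Gamma=0$, and discard (R). Multiply each attention weight of each moving token by an independent gain in $[1-\delta,1+\delta]$, and recompute later layers. Require (S) and $|f|\le1/\delta$ for all $z$ and all gains. Count witnesses that keep their sign and margin under all gains, and call the resulting capacity $\mathcal C^{\rm gain}_m$.

**Theorem 6** (Coefficient-free law). *If $x\le1/\delta$, then*

$$\mathcal C^{\rm gain}_m(\mathbf H)\le C_\ell\,\Psi(H_\ell)\prod_{k<\ell}\Psi(mH_k),$$

*where $C_\ell$ depends only on the depth. Under the hypotheses of Theorem 4, $\mathcal C^{\rm gain}_1(\mathbf H)=\Theta_\ell(\Pi)$.*

Each score is a polynomial of bounded degree in the earlier attention weights. Stability bounds that polynomial on a box, and hence bounds its complex growth. Appendix C substitutes this estimate for (R).

## 6 A Moving Context Changes the Order

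In (2), moving tokens multiply the head count of every layer except the last. For unrestricted $m$, this increase is attained.

**Theorem 7** (Moving-context law). *Consider $\ell$ attention layers with $H\ge30$ heads each. If $x\ge C_0D$ and $D\ge C_0\log(2x)$, then*

$$c^\ell\,(x\min\{H,D\})^{\ell-1}\,\Psi(H)\le\mathcal C_\infty\le C^\ell\,(xD)^{\ell-1}\,\Psi(H).$$

*In particular, $\mathcal C_\infty=\Theta(1)^\ell(xD)^{\ell-1}\sqrt{HxD}$ for $D\le H\le xD$.*

The exponent of $H$ falls from $\ell/2$ to $1/2$, while that of $x$ rises from $\ell/2$ to $\ell-1/2$. In the construction, each token produces oscillations inside its own short window. The next softmax combines the windows through its normalizer, so no layer is spent collecting them. Appendix D gives the details.

## 7 Related Work

**Robust capacity.** Anonymous (2026) is the closest work. We take from it the alternation question, the clearing of denominators, the curvature budget, and zero counting after a tilt. Its single-source class with head gains differs from ours, and its theorems are not special cases of Theorem 2. The new analytic step is the pointwise quadratic tilt. It controls the complex extension of the next layer's scores, which makes induction possible.

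**Head-count separations.** Rajaraman et al. (2026) and Hsu (2026) bound the heads needed for parity in one layer. Yu et al. (2026) prove a one-layer retrieval separation and conjecture a multilayer version. Our hierarchy concerns a different task and does not decide that conjecture. The multilayer lower bounds of Chen et al. (2024) require bounded model dimension.

**Oscillations and analytic networks.** Telgarsky (2016) separates depths by counting crossings, with bounds that grow with width. We use his method of iterating an oscillatory map and converting crossings into classification error. Attali (2026) derives polynomial-approximation barriers for shallow analytic networks with constrained coefficients. Ren et al. (2026) approximate constant-depth analytic networks on the Boolean cube, with degree polynomial in the weight norms. Along a path with bounded scores, our dependence on those norms is polylogarithmic and sharp.

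**Approximation tools.** The scale $\sqrt{xD}$ is the optimal degree for approximating $e^{-t}$ within $\delta$ on $[0,x]$ when $x\ge D$ (Aggarwal & Alman, 2022). Covering by holomorphic charts is in the spirit of Yomdin (2008). Lemma S3 follows the rational interpolation of Newman (1964) and Stenger (1986). Lemma S4 uses the translation-network device of Mhaskar & Micchelli (1995). We prove both with the coefficient bounds needed here.

## 8 Conclusion

For one moving token, the capacity of a deep transformer factors over its sublayers. At logarithmic precision, the same product governs arbitrary labelings and smooth approximation. Heads matter in every layer when the prefix is fixed, but only in the last layer when the context moves and $H,x\gtrsim D$.

The results concern continuous one-dimensional paths and analytic gates, so they do not cover ReLU. The constructions use exponentially long contexts. We do not claim sharpness for $Hx<D$, for intermediate $m$, or for $m=\infty$ with $H\ll D$.

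## A Proof of the Upper Bound

Write $\mathbb D(t,r)$ for an open complex disk.

**Lemma S1** (Local envelope). *Consider $h$ softmax rows $\pi_{aj}=e^{s_{aj}+\beta_{aj}}/Z_a$. Suppose their scores are holomorphic on $\mathbb D(0,4)$, real on its real diameter, and satisfy $|s_{aj}-s_{aj}(0)|\le x$. There is a measurable $T:[-1,1]\to(0,1]$ with*

$$\int_{-1}^1\frac{dt}{T(t)}\le\frac{C\,\Psi(h)}{D}\tag{4}$$

*such that each disk $\mathbb D(t,T(t))$ carries a holomorphic function $W$ with these properties:*

1. *$W(t)=1$, and $e^{-D}\le W\le1$ on the real diameter.*
2. *Each $W\pi_{aj}$ extends holomorphically, with $|(W\pi_{aj})(\zeta)|\le e^D\pi_{aj}(\operatorname{Re}\zeta)$. In particular, $|W|\le e^D$.*

*Proof.* Cauchy's estimates give $|s'|,|s''|\le x/2$ for $|\zeta|\le2$. We give two constructions and use the one with the smaller integral. Write $\zeta=u+iv$.

First take $T=1/(2x)$ and $W=1$. Then $|s(\zeta)-s(u)|\le1/4$, so $|Z_a(\zeta)/Z_a(u)-1|\le e^{1/4}-1$. Hence $|\pi_{aj}(\zeta)|\le2\pi_{aj}(u)$. The integral is $4x$.

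For the second construction, put $\Phi=\sum_a\log Z_a$ on $[-2,2]$. Then

$$|\Phi'|\le hx/2,\qquad \Phi''=\sum_a\bigl(\operatorname{Var}_{\pi_a}s'+\mathbb E_{\pi_a}s''\bigr)\ge-hx/2 .$$

The function $\mu=(\Phi''+hx)\mathbf 1_{[-2,2]}$ is nonnegative and has integral at most $5hx$. Let $\mu^*(t)=\sup_{r>0}\frac1{2r}\int_{t-r}^{t+r}\mu$. The Hardy–Littlewood inequality $|\{\mu^*>\lambda\}|\le3\|\mu\|_1/\lambda$ gives

$$\int_{-1}^1\sqrt{\mu^*}\le\int_0^\infty\min\{2,15hx/\lambda^2\}\,d\lambda\le C\sqrt{hx}.$$

Set $\Lambda=2\mu^*(t)+hx$ and $T=\min\{1,\sqrt{D/(2\Lambda)}\}$. Then $\int1/T\le2+C\sqrt{hx/D}$. Together with the first construction, this gives (4).

Taylor's integral remainder yields

$$-\tfrac14hx(u-t)^2\le\Phi(u)-\Phi(t)-\Phi'(t)(u-t)\le2\mu^*(t)(u-t)^2 .$$

Define

$$W(\zeta)=\exp\bigl(-\Phi(t)-\Phi'(t)(\zeta-t)-\Lambda(\zeta-t)^2\bigr)\prod_aZ_a(\zeta).$$

On the real diameter, $-2\Lambda(u-t)^2\le\log W(u)\le0$. This proves property 1.

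The function $W\pi_{aj}$ is obtained by replacing the factor $Z_a$ with $e^{s_{aj}+\beta_{aj}}$. Since $s'(u)$ is real, $\operatorname{Re}s(\zeta)\le s(u)+xv^2/4$. Therefore

$$|(W\pi_{aj})(\zeta)|\le W(u)\,\pi_{aj}(u)\,e^{(\Lambda+hx/4)v^2}\le e^D\pi_{aj}(u).\qquad\square$$

**Lemma S2** (Three standard estimates). *Let $g$ be holomorphic on $\mathbb D(0,1)$ with $|g|\le e^A$, where $A\ge1$.*

*(a) If $|g|\le1$ on $(-1,1)$, then $|g|\le e$ on $\mathbb D(0,1/(2A))$.*

*(b) If $|g(p)|\ge e^{-A}$ at some $p\in[-\frac18,\frac18]$, then $g$ has at most $2A$ zeros in that interval.*

*(c) If $r>0$ and $\int_{-1}^1dt/r(t)\le N$, then $\lceil N\rceil$ intervals $[t-r(t),t+r(t)]$ cover $[-1,1]$.*

*Proof.* (a) In the upper half-disk, the harmonic measure of the arc is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le2|\zeta|$. The maximum principle gives $\log|g(\zeta)|\le2A|\zeta|$. The lower half-disk is symmetric.

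(b) If there are $n$ zeros, Jensen's formula on $\mathbb D(p,7/8)$ gives $n\log(7/2)\le2A$.

(c) Split $[-1,1]$ into $\lceil N\rceil$ intervals $I$ with $\int_I1/r\le1$. Each contains a point with $r(t)\ge|I|$. □

**The inductive property.** Substitute $z=\cos\theta$. Conditions (S), (R) and (N) now hold for all real $\theta$, and the witnesses lie in $[0,\pi]$. Let $y_i^k$ be the states after sublayer $k$. For $k<\ell$, form $\nu_i$, $\hat y_i^k$ and the scores using the parameters of sublayer $k+1$. Only unmasked scores of moving tokens are considered.

Call $[t-r,t+r]$ *$k$-regular* if the following hold on $\mathbb D(t,4r)$:

- All $y_i^k$ and $\hat y_i^k$ extend holomorphically, with norm at most $\delta^{-2}$.
- All scores satisfy $|s-s(t)|\le x$.

The *test functions* at level $k$ are

$$v^\top y_i^k\quad(v\text{ a complex unit vector}),\qquad \nu_i^2,\qquad (y_i^k)^\top A_{hij}y_j^k,\qquad a_h^\top y_i^k .$$

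Each is a polynomial of degree at most two in the states. Call $\mathbb D(t,\rho)$ a *transfer disk* if the states are holomorphic there and every test function $p$ satisfies

$$\sup_{\mathbb D(t,\rho)}|p|\le4e\,\max\{1,\sup_{\mathbb R}|p|\}.\tag{5}$$

**Transfer implies regularity.** On a transfer disk, $\|y_i^k\|\le4e/\delta$. Conditions (N) and (S) give $|\nu_i^2|\le16e\,\nu_i(t)^2$ and

$$|(y_i^k)^\top A_{hij}y_j^k|\le16e\,x\,\nu_i(t)\nu_j(t),\qquad |a_h^\top y_i^k|\le8e\,x\,\nu_i(t).$$

By the Schwarz lemma, $|\nu_i^2/\nu_i(t)^2-1|\le1/2$ on $\mathbb D(t,\rho/100)$. There $\nu_i$ is holomorphic, with $|\nu_i|\ge\nu_i(t)/\sqrt2$. Hence $\|\hat y_i^k\|\le\delta^{-2}$ and $|s|\le32ex$. A second application gives $|s-s(t)|\le x$ on $\mathbb D(t,\rho/10^4)$. Thus $[t-c\rho,t+c\rho]$ is $k$-regular.

At level zero, the test functions are trigonometric polynomials of degree at most two. They satisfy $|p(\zeta)|\le e^{2|\operatorname{Im}\zeta|}\sup_{\mathbb R}|p|$, so every $\mathbb D(t,1/2)$ is a transfer disk. Consequently $O(1)$ intervals that are $0$-regular cover $[0,\pi]$.

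**Passing through one sublayer.** Let $1\le k<\ell$, and rescale a $(k-1)$-regular interval to $[-1,1]$. If sublayer $k$ is attention, apply Lemma S1 to the $mH_k$ rows of the moving tokens. All other rows are constant by causality. If it is feed-forward, take $W=1$ and $T=1/(2x)$, so that every gate argument has imaginary part at most $1/4$.

In both cases (4) holds with $h=mH_k$. The update formulas and (R) show that $Wy_i^k$ is holomorphic on $\mathbb D(t,T)$, with norm at most $\delta^{-6}$. For attention this uses $\sum_j|W\pi_{hij}|\le e^D$, so the context length does not enter. It follows that

$$W^2p\text{ is holomorphic and }|W^2p|\le e^{15D}\text{ on }\mathbb D(t,T)\tag{6}$$

for every test function $p$.

Put $B=\max\{1,\sup_{\mathbb R}|p|\}$. Since $|W|\le1$ on the real diameter, Lemma S2(a) gives $|W^2p|\le eB$ on $\mathbb D(t,T/(30D))$. It also gives $|W|\le e$ on $\mathbb D(t,T/(2D))$. Because $W(t)=1$, the Schwarz lemma yields $|W|\ge1/2$ on $\mathbb D(t,T/(16D))$.

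Hence $\mathbb D(t,T/(30D))$ is a transfer disk. By (4) and Lemma S2(c), each $(k-1)$-regular interval is covered by $C\Psi(mH_k)$ intervals that are $k$-regular. The constant does not depend on $k$.

**Counting witnesses.** We now have at most $C^\ell\prod_{k<\ell}\Psi(mH_k)$ intervals that are $(\ell-1)$-regular. On each, construct $T$ and $W$ for the last sublayer, using only the rows of the last token. Cover the interval by $C\Psi(H_\ell)/D$ intervals $[t-T/8,t+T/8]$.

On $\mathbb D(t,T)$ we have $|Wf|\le e^{8D}$, while $|Wf|\ge e^{-2D}$ at any witness in it. By Lemma S2(b), each covering interval contains at most $16D+1$ alternating witnesses. Multiplying the counts proves (2). □

## B Matching Finite Constructions

The *mass* of a linear combination is the sum of the moduli of its coefficients. In the next two lemmas, $b\ge1/4$ and $M\ge\max\{4b,10\}$ is an integer.

**Lemma S3** (Waves on a line). *Let $z_n=-1+(2n-1)/M$ and $\tau_n(z)=\tanh b(z-z_n)$ for $1\le n\le M$. For real $|\omega|\le M/10$, some combination $R_\omega$ of $1,\tau_1,\dots,\tau_M$ has mass at most $4M^2e^{3M/b}$ and satisfies*

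$$|R_\omega(z)-e^{i\omega z}|\le Cb\,e^{-M/(12b)}\qquad(-1\le z\le1).$$

*Proof.* Put $g(z)=e^{i\omega z}$, $B=\prod_n\tau_n$, $B_n=B/\tau_n$, and

$$R_\omega=\sum_n\frac{g(z_n)}{B_n(z_n)}\bigl(B_n+\tanh(bz_n)B\bigr).$$

Use the kernel

$$\kappa(\zeta,z)=b\bigl[\coth b(\zeta-z)-\tanh b\zeta\bigr]=\frac{b\cosh bz}{\sinh b(\zeta-z)\,\cosh b\zeta}.$$

Let $z$ differ from the nodes. In the strip $|\operatorname{Im}\zeta|\le\pi/(4b)$, the only poles of $g\kappa/B$ are $z$ and the $z_n$. Integrating over the boundary of the strip gives

$$g(z)-R_\omega(z)=\frac{B(z)}{2\pi i}\oint\frac{g(\zeta)\kappa(\zeta,z)}{B(\zeta)}\,d\zeta .$$

On the boundary, $|B|=1$ and $|g|\le e^{M/(12b)}$. There $|\kappa|$ is at most both $2b$ and $4be^{-2b(|\operatorname{Re}\zeta|-1)}$, so its integral is $O(b)$. At least $M/(8b)-1$ nodes lie within $1/(4b)$ of $z$, and each has $|\tau_n(z)|\le1/4$. Thus $|B(z)|\le4e^{-M/(6b)}$, which proves the error bound.

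For any index set $S$, partial fractions in $e^{2bz}$ give

$$\prod_{n\in S}\tau_n=\frac{1+(-1)^{|S|}}2+\sum_{n\in S}\tau_n\prod_{j\in S\setminus\{n\}}\coth b(z_n-z_j).$$

The moduli of these coefficients, and of $1/B_n(z_n)$, are at most

$$P=\prod_{j\ge1}\coth^2\frac{2bj}{M}\le\exp\Bigl(\frac Mb\int_0^\infty\log\coth u\,du\Bigr)=e^{\pi^2M/(8b)} .$$

The mass is at most $2MP(1+MP)$. □

**Lemma S4** (Waves on a circle). *For $u\in\mathbb C$, let $\tau_n(u)=\tanh\bigl(b\operatorname{Re}(ue^{-2\pi in/M})\bigr)$. For odd $k$ with $|k|\le M/10$, some combination $S_k$ of $\tau_1,\dots,\tau_M$ has mass at most $(b+2)e^{M/b}$ and satisfies*

$$|S_k(u)-e^{ik\phi}|\le C\bigl(M\epsilon+e^{-M/(12b)}\bigr)\quad\text{whenever }|u-e^{i\phi}|\le\epsilon\le1/M.$$

*Proof.* Start from $\tanh w=\sum_{p\ge0}2w/(w^2+\alpha_p^2)$, where $\alpha_p=\pi(p+\frac12)$. If $\sinh\eta=\alpha/b$, a geometric series gives

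$$\frac{2b\cos\theta}{b^2\cos^2\theta+\alpha^2}=\frac4{\sqrt{b^2+\alpha^2}}\sum_{j\ge0}(-1)^je^{-(2j+1)\eta}\cos(2j+1)\theta .$$

So $\tanh(b\cos\theta)$ has only odd harmonics. The $k$th coefficient is $(-1)^{(|k|-1)/2}\gamma_k(b)$, where

$$\gamma_k(b)=\sum_{p\ge0}\frac{2\,e^{-|k|\operatorname{arsinh}(\alpha_p/b)}}{\sqrt{b^2+\alpha_p^2}}\ge\frac{e^{-\pi|k|/(2b)}}{b+2}.$$

For $\frac12\le\rho\le2$ and $|k'|\ge|k|$, termwise comparison gives

$$\Bigl|\log\frac{\gamma_k(b\rho)}{\gamma_k(b)}\Bigr|\le(|k|+1)|\log\rho|,\qquad \frac{\gamma_{k'}(b\rho)}{\gamma_k(b\rho)}\le e^{-(|k'|-|k|)/(3b)} .$$

Define

$$S_k=\frac{(-1)^{(|k|-1)/2}}{M\gamma_k(b)}\sum_ne^{2\pi ikn/M}\tau_n .$$

At $u=\rho e^{i\theta}$, this retains the harmonics $k+jM$. Since $|k+jM|-|k|\ge0.8|j|M$ for $j\ne0$,

$$S_k(u)=\frac{\gamma_k(b\rho)}{\gamma_k(b)}\bigl(e^{ik\theta}+O(e^{-M/(4b)})\bigr).$$

Finally, $|\log\rho|\le2\epsilon$ and $|e^{i\theta}-e^{i\phi}|\le2\epsilon$. □

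**Parameters.** Assume $Hx\ge D\ge C_0\log(2x)$. To a sublayer of type $H$, assign

$$b=\frac{\Psi(H)}{4D}\in\Bigl[\frac14,\frac x4\Bigr],\qquad M=\Bigl\lceil\frac{bD}{100}\Bigr\rceil,\qquad N=\text{the largest odd integer}\le\frac M{10}.\tag{7}$$

Then $N\asymp\Psi(H)$ and $e^{-M/(12b)}\le\delta^{1/1200}$. Both lemmas have mass at most $C(xD)^2\delta^{-3/100}$, and all their $\tanh$ arguments have modulus at most $2b$.

For finite $H$, the inequality $\Psi(H)^2\le HxD$ gives

$$H\lfloor x/(4b)\rfloor\ge Hx/(8b)\ge2bD\ge M.$$

We can therefore partition $\{1,\dots,M\}$ into possibly empty sets $G_1,\dots,G_H$ of size at most $x/(4b)$.

**Lemma S5** (One sublayer). *Suppose the moving token holds working coordinates $c_1,\dots,c_q\in[-2,2]$, with $q\le\delta^{-1/4}/4$. Let $a_1,\dots,a_M$ be linear forms in them whose values satisfy $|a_n|\le2b$. Put $\tau_0=1$ and $\tau_n=\tanh a_n$. For vectors $\lambda_{nr}$ in the working space, write $\|\lambda\|=\sum\|\lambda_{nr}\|$.*

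*A sublayer of type $H$ obeying (S) can add $\sum_{n,r}\tau_nc_r\lambda_{nr}$ to the state, with error $O(\delta^{1/2}\|\lambda\|)$ even under gains. Its output weights have total norm at most $2\delta^{-1/4}\|\lambda\|$.*

*Proof.* Take $\Gamma=0$. The prefix consists of a zero token, called the sink, and one token for each $\varsigma\in\{\pm1\}^J$. Here $2^J\ge1/\delta$, and $J\ge M+q$ for every sublayer. Token $\varsigma$ stores $(1,\varsigma)\otimes(1,\varsigma)$ in a reserved block, which is zero in the moving token. Prefix tokens have zero working coordinates and attend only to the sink. The same prefix serves all sublayers.

For a feed-forward sublayer, use $\tau_n=\sigma(2a_n)-\sigma(-2a_n)$ and $\tau_0=2\sigma(0)$, with linear factor $c_r$. The result is exact, and the scores are at most $4b\le x$. The prefix is unchanged because its $c_r$ vanish.

For attention, let head $h$ give token $\varsigma$ the bilinear score

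$$\sum_{n\in G_h}\varsigma_na_n+\delta^{1/4}\sum_r\varsigma_{M+r}c_r .$$

Its modulus is at most $x/2+1/2\le x$. Conditional on attending to a sign token, the signs are independent. For $n\in G_h$, the value $\delta^{-1/4}\varsigma_n\varsigma_{M+r}$ therefore has mean

$$\tau_n\,\delta^{-1/4}\tanh(\delta^{1/4}c_r)=\tau_nc_r+O(\delta^{1/2}).$$

Let $V_h$ multiply these values by $\lambda_{nr}$ and sum them. The first head handles $n=0$ in the same way, with $\varsigma_0=1$.

The sink and the moving token have score and value zero. They receive weight $O(\delta)$, since the normalizer is at least $2^J$. Gains change the output by at most $\delta^{3/4}\|\lambda\|$. □

In both applications below, the score matrices have norm $O(b\sqrt M)$ and the prefix states have norm $J+1$. Both are below $1/\delta$.

**Lower bound in Theorem 2.** Use two working coordinates: the constant $1$ and a number $u$, initially $z$. By Lemmas S3 and S5, sublayer $k$ can add an approximation of $\frac12\operatorname{Re}R_{N_k}(u)-u$ to $u$. It then replaces $u$ by a continuous function $U_k(u)$ with

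$$|U_k(u)-\tfrac12\cos N_ku|\le\tfrac1{10}\qquad(|u|\le1).$$

Thus $U_k$ maps $[-1,1]$ into itself. The output weights have total norm at most $C(xD)^2\delta^{-0.28}\le1/\delta$, so the model is admissible at every depth.

The interval $I=[-\frac13,\frac13]$ contains at least $cN_k$ disjoint closed subintervals that $U_k$ maps onto $I$. By the intermediate value theorem, the composition maps $\prod_kcN_k$ disjoint intervals onto $I$. Reading out $u$ gives at least that many transitions. □

**Proof of Theorem 4.** Put $L_k=N_1\cdots N_k$ and $E=(2xD)^\ell\le\delta^{-1/C_0}$. Sublayer $k$ writes, in fresh coordinates, the real and imaginary parts of numbers $u^k_n$ satisfying

$$|u_n^k-e^{inz}|\le\epsilon_k\qquad(|n|\le L_k).$$

The first sublayer evaluates $R_n(z)$. For $k>1$, write $n=pL_{k-1}+j$ with $p$ odd, $|p|\le N_k$ and $|j|\le L_{k-1}$. Sublayer $k$ evaluates

$$S_p\bigl(u^{k-1}_{L_{k-1}}\bigr)\,u_j^{k-1}.$$

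All these expressions use the same $M_k$ sigmoids. Lemma S5 evaluates them together, with $q\le E^{O(1)}$ and $\|\lambda\|\le E^{O(1)}\delta^{-3/100}$. Uniformly over all gains,

$$\epsilon_k\le CM_k\epsilon_{k-1}+E^{O(1)}\delta^{1/1200},\qquad\epsilon_0=0 .$$

By induction, $\epsilon_k\le E^{O(1)}\delta^{1/1200}$, with an absolute exponent. For large $C_0$, this maintains the hypotheses of Lemmas S4 and S5, and (R) holds.

Take $L=L_\ell$ and $f=\operatorname{Re}\sum_{|n|\le L}\hat g_nu_n^\ell$. Since $|\hat g_n|\le1$, the error is at most $(2L+1)\epsilon_\ell\le\delta^{1/2000}$. □

## C Proof of the Coefficient-Free Law

The lower bound follows from Theorem 4 with $g=\cos Lz$. For the upper bound, we recover (6) without (R).

**Polynomial growth.** Bernstein's growth inequality bounds a univariate polynomial of degree $p$ at $w\in\mathbb C$ by $(2|w|+1)^p$ times its supremum on $[-1,1]$. Let $P$ have degree $p$ in any number of variables, with $|P|\le1$ on the cube $[-1,1]^n$. For $R\ge1$ and $\|\xi+i\eta\|_\infty\le R$, apply this inequality in each variable to $(a,a')\mapsto P((a\xi+a'\eta)/(2R))$. This gives

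$$|P(\xi+i\eta)|\le(5R)^{2p}.\tag{8}$$

By Cauchy's estimate, $P$ is also $10^{2p}$-Lipschitz on the cube in the supremum norm.

**Gains fill a box.** Let $w^k$ collect the unmasked attention weights of moving tokens in sublayer $k$, after multiplication by gains. Each state $y_i^k$ is affine in each of the blocks $z,w^1,\dots,w^k$ separately. The output and all scores are therefore polynomials of degree at most $2\ell$, and of degree at most two in each block.

For $z_0\in[-1,1]$, let $\pi(z_0)$ denote the unperturbed weights. Define, entrywise,

$$\mathcal B_k(\epsilon)=\bigl\{z\in[-1,1],\ \ |z-z_0|\le\epsilon,\ \ |w^r-\pi^r(z_0)|\le\epsilon\,\pi^r(z_0)\text{ for }r\le k\bigr\}.$$

We claim that every point of $\mathcal B_k(\epsilon_k)$ is produced by admissible gains, where $\epsilon_k=(c_\ell\delta^2)^k$ and $c_\ell>0$ is small. This is clear for $k=0$.

Suppose it holds for $k$. Then the scores of sublayer $k+1$ are bounded by $x$ on $\mathcal B_k(\epsilon_k)$. On $\mathcal B_k(\epsilon_{k+1})$, the Lipschitz bound shows that they differ from their unperturbed values at $z_0$ by at most

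$$C_\ell\,x\,\epsilon_{k+1}/\epsilon_k\le\delta/10 .$$

The softmax weights change by factors within $e^{\pm\delta/5}$. Gains in $[1-\delta,1+\delta]$ can therefore produce any $w^{k+1}$ within relative distance $\epsilon_{k+1}$ of $\pi^{k+1}(z_0)$. This proves the claim.

Applying (8) to these boxes bounds every score and the output by $e^{C_\ell D}$ on the complex set

$$|z|\le2,\qquad |w|\le2e^D\pi(z_0)\ \text{entrywise}.\tag{9}$$

**Repeating the induction.** Follow Appendix A for the unperturbed model. Drop the norm bounds from regularity, and use only scores as test functions. On each transfer disk constructed there, $|W|\ge1/2$. The weights of that sublayer are therefore holomorphic and satisfy $|\pi(\zeta)|\le2e^D\pi(\operatorname{Re}\zeta)$. Later disks lie inside earlier ones, so this bound persists, as does $|\cos\zeta|\le2$.

At step $k$, split a score of sublayer $k+1$ as $P=P_0+P_1+P_2$, by degree in $w^k$. Averaging over the rotations $w^k\mapsto e^{i\phi}w^k$ shows that each part is at most $e^{C_\ell D}$ on (9). Suppressing the earlier arguments,

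$$W^2P=W^2P_0+WP_1(W\pi^k)+P_2(W\pi^k).$$

This is holomorphic. By Lemma S1, its arguments at $\zeta$ lie in (9) with $z_0=\cos\operatorname{Re}\zeta$. Thus (6) holds with exponent $C_\ell D$. The same argument bounds $Wf$ in the last sublayer, since $f$ is affine in $w^\ell$. The rest of Appendix A applies with constants depending on $\ell$. □

## D Proof of the Moving-Context Law

The upper bound is (2), and the case $\ell=1$ follows from (3). Assume $\ell\ge2$.

**An oscillating window.** Let $Q=\min\{H,\lfloor cD\rfloor\}\ge30$ and $t_n=1+n/Q$. With $t=e^w$, define

$$F(w)=\frac{4t}{(t+t_1)(t+t_2)}\cos^2\Bigl(\sum_{n=3}^Q\arctan\sqrt{t/t_n}\Bigr).$$

Then $0\le F\le\min\{1,4e^{-|w|}\}$. On $1\le t\le4$, the prefactor is at least $4/9$ and each arctangent increases by at least $0.3$. Hence $F$ runs from $0$ to at least $4/9$ on $\Omega(Q)$ disjoint subintervals of $[0,\log4]$.

The squared cosine equals $\bigl(\operatorname{Re}\prod_{n\ge3}(\sqrt{t_n}+i\sqrt t)\bigr)^2/\prod_{n\ge3}(t+t_n)$. Thus $F=tP(t)/\prod_{n=1}^Q(t+t_n)$, where $\deg P\le Q-2$ and $|P|\le4^Q$ on $[1,2]$. Bernstein's growth inequality gives $|P(-t_n)|\le C^Q$. Also

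$$\prod_{j\ne n}|t_j-t_n|=\frac{(n-1)!\,(Q-n)!}{Q^{Q-1}}\ge C^{-Q}.$$

For a sufficiently small $c$ in the definition of $Q$, partial fractions give

$$F(w)=\sum_{n=1}^Q\lambda_n\,\sigma(w-\log t_n),\qquad\sum_n|\lambda_n|\le C^Q\le1/\delta .$$

Choose $\Theta(x)$ centers $u_a\in[\frac18,\frac14]$ with spacing $20/x$. Put

$$F_a(u)=F(x(u-u_a)),\qquad U(u)=\frac1x\log\sum_ae^{xF_a(u)},\qquad I=[\tfrac18,\tfrac38].$$

We have $0\le U-\max_aF_a\le(\log x)/x$. On the window $[u_a,u_a+(\log4)/x]$, every other $F_{a'}$ is at most $4e^{-18}$. So $U$ maps $\Omega(xQ)$ disjoint subintervals of $I$ onto $I$. Define $u^0=z$ and $u^k=U(u^{k-1})$. Then $u^{\ell-1}$ traverses $I$ on $(cxQ)^{\ell-1}$ disjoint intervals.

**The inner layers.** Use a zero sink, followed by token groups $0,\dots,\ell-1$ and a final token. All tokens except the sink count as moving. They carry a constant coordinate that supplies queries and values. Group $0$ is one token storing $z$. For $k\ge1$, token $a$ of group $k$ will store $F_a(u^{k-1})$.

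In sublayer $k$, head $n$ of this token attends to the sink and to group $k-1$. The sink has bias $xu_a+\log t_n$ and value zero. Each token of group $k-1$ has value $\lambda_n$ and score $x$ times its stored number. The group receives total weight

$$\sigma\bigl(x(u^{k-1}-u_a)-\log t_n\bigr).$$

The heads therefore sum to $F_a(u^{k-1})$ exactly. All other rows attend only to the sink.

**The last layer.** Take $b,M,N,G_h$ from (7), with $x/20$ in place of $x$. We still have $N\asymp\Psi(H)$. Replicate each token $a$ of group $\ell-1$ once for every $\varsigma\in\{\pm1\}^M$, and store $\varsigma$ in the copy. Abbreviate $F_a=F_a(u^{\ell-2})$. Head $h$ of the final token attends to these copies with scores

$$\frac x2F_a+\sum_{n\in G_h}\varsigma_n\,b\,(F_a-z_n).$$

Position-dependent matrices $A_{hij}$ realize these scores. The second term has modulus at most $x/40$, so (S) holds. Conditional on $a$, the sign $\varsigma_n$ has mean $\tanh b(F_a-z_n)$. Choose values affine in the signs so that the conditional head outputs sum to $\operatorname{Re}R_N(F_a)$. Their mass is at most $\delta^{-1/2}$, so (R) holds.

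Suppose $u^{\ell-1}\in I$. Then some $F_a$ exceeds $0.12$, and the decay of $F$ puts all others below $4e^{-16}$. Since $x\ge C_0D$, this gives $|F_a-u^{\ell-1}|\le\delta$. Each head places weight at most $xe^{-0.055x+x/40}\le\delta$ outside the copies of $a$. By Lemma S3, the output is within $1/2$ of $\cos(Nu^{\ell-1})$.

Every traversal of $I$ thus contributes $\Omega(N)$ transitions. The total is at least $c^\ell(x\min\{H,D\})^{\ell-1}\Psi(H)$. □
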